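# Limits to Obtaining Pseudo-inverse Solutions Without the Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm refinement of Liu, Milzarek and Roosta lets MINRES compute the pseudo-inverse solution of a Hermitian, skew-Hermitian or complex-symmetric system from products $v\mapsto Av$ alone. These classes of $d\times d$ matrices are real-linear spaces of dimensions $d^2$, $d^2$ and $d^2+d$. We show that no much larger linear class admits a cheap solver of this kind that tolerates small errors.

Fix a tolerance $\sigma\in(0,1/10]$, let $d$ be sufficiently large, and take any linear class of dimension $d^2+m$. If $m\ge d^{4/3}\log^4d$ and products carry worst-case relative errors of size $\sigma$, every adaptive randomized algorithm needs $\exp(\Omega(\sigma^2m^{3/2}/d^2))$ products to improve reliably on the residual of $x=0$. If $m\ge C\sigma^{-2}d^{5/3}$ and products are exact, but $A$ is only within distance $\sigma$ of the class, then $\Omega(\sigma^2m^3/d^5)$ products are needed to approximate $A^\dagger b$. Both bounds hold for types of problem that one product solves approximately in the three MINRES classes. For $m$ proportional to $d^2$, the second bound is the optimal $\Omega(d)$, and it holds on systems for which some exact solution costs only $O(1)$ products.

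## 1 Introduction

We study the least-squares problem
$$
\min_{x\in\mathbb C^d}\|b-Ax\|^2, \tag{1}
$$
where $A\in\mathbb C^{d\times d}$ may be singular and is available only through products $v\mapsto Av$. The target is the minimizer of smallest norm, $x^+=A^\dagger b$.

Methods based on the normal equations reach $x^+$ for every $A$, but they also multiply by $A^*$. Structure can remove this need. For Hermitian $A$, MINRES [13] finds a solution of (1), and MINRES-QLP [5] finds $x^+$. Liu, Milzarek and Roosta [10] showed that a rank-one correction of the last MINRES iterate, the minimum-norm (MN) refinement, already gives $x^+$. Building on Choi [4], they obtained the same result for skew-Hermitian and complex-symmetric matrices.

Each of these three classes is a linear space with about half of the $2d^2$ real degrees of freedom of a general matrix. We ask how much larger such a space can be if pseudo-inverse solutions are to remain cheap.

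Du, Fan and Wang [7] extended the refinement to GMRES for range-symmetric matrices. These include all nonsingular matrices, so the iteration may take $d$ steps. The Faber–Manteuffel theorem [8] limits the matrices with optimal short recurrences, but it concerns one family of algorithms.

The closest lower bounds for general algorithms are recent. Dereziński, Epperly and Meyer [6] proved that, without the transpose, $\lceil d/2\rceil$ products are needed to solve a random orthogonal system. Halikias, Hochstenbach and Townsend [9] proved non-identifiability results for least squares and a lower bound of $d$ products for low-rank approximation. Boullé et al. [2] tied adjoint-free low-rank recovery to near-symmetry. Chen et al. [3] determined the complexity for normal matrices whose eigenvalues avoid a sector. Each of these works designs its own hard matrices, and a prescribed linear class need not contain any of them. Our task is to find hard problems in or near a class about which only the dimension is known.

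**Contributions.** Let a class have real dimension $d^2+m$, and let the tolerance satisfy $C\log\log d/\sqrt{\log d}\le\sigma\le1/10$. The bounds below hold for all adaptive randomized algorithms, with unlimited computation and full knowledge of the class.

- Suppose $m\ge d^{4/3}\log^4d$, $A$ belongs to the class, and products have worst-case relative error $\sigma$. Then $\exp(c\sigma^2m^{3/2}/d^2)$ products do not suffice to reduce the residual reliably (Theorem 1). This number is superpolynomial in $d$.
- Suppose $m\ge C\sigma^{-2}d^{5/3}$, $A$ is within distance $\sigma$ of the class, and products are exact. Then $c\sigma^2m^3/d^5$ products do not suffice to approximate $x^+$ (Theorem 2).
- For fixed $\sigma$ and $m$ proportional to $d^2$, the two complexities are $e^{\Theta(d)}$ and $\Theta(d)$. In the second case the hard systems have an exact solution computable from $O(1)$ products, so no cheap analogue of the MN refinement exists (Remarks 1 and 2).

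Classes with $m$ of order $d$ remain easy (Example 1). We do not close the gap between this order and the thresholds above, and we claim nothing for $\sigma=0$.

Section 2 derives the lower bounds from a structural property of large classes. Section 3 proves that property, and Section 4 lists the remaining questions.

### Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The Frobenius norm $\|\cdot\|_F$ is also used for linear maps between Euclidean spaces. A *density* is a positive semi-definite matrix of trace one. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

**Definition 1.** A *class* is a real-linear subspace $\mathcal L\subseteq\mathbb C^{d\times d}$. Its *excess* is $m=\dim_{\mathbb R}\mathcal L-d^2$. Distances to $\mathcal L$ are measured in the spectral norm.

An algorithm knows $\mathcal L$, $\sigma$ and $b$. It chooses query vectors adaptively, possibly at random, and returns a vector $x$. An *exact product* answers the query $v$ with $Av$. A *$\sigma$-inexact product* may answer with any $w$ such that $\|w-Av\|\le\sigma\|A\|\|v\|$.

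**Definition 2.** Let $\|A\|\le1=\|b\|$. The pair $(A,b)$ is *$\sigma$-aligned* if $\|A^*b\|\ge1-\sigma$. It is *$\sigma$-regular* if $b\in\mathrm{Range}(A)$ and $\|x^+\|^2\le1+\sigma^2$.

## 2 Pseudo-inverse solutions in large classes

The problems in Definition 2 are easy when the adjoint is available.

**Lemma 1.** *If $(A,b)$ is $\sigma$-aligned, then $\|b-AA^*b\|\le\sqrt{2\sigma}$. If it is $\sigma$-regular, then $\|x^+\|\ge1$ and $\|A^*b-x^+\|\le\sigma$.*

*Proof.* Since $0\preceq I-AA^*\preceq I$, we have $\|b-AA^*b\|^2\le1-\|A^*b\|^2\le2\sigma$ in the first case. In the second case, $Ax^+=b$ gives $\|x^+\|\ge1$ and
$$\|A^*b-x^+\|^2=\|A^*b\|^2-2+\|x^+\|^2\le\sigma^2. \qquad\square$$

**Example 1.** In the three classes of [10], $A^*b$ equals $Ab$, $-Ab$ or $\overline{A\bar b}$. Hence one $\sigma$-inexact product gives a residual of at most $\sqrt{2\sigma}+\sigma$ on aligned pairs. On regular pairs with $A$ within distance $\sigma$ of the class, one exact product gives $x^+$ to relative error $3\sigma$.

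More generally, let $\ell$ divide $d$, and consider $\ell\times\ell$ block matrices whose blocks $A_{ij}$ are complex-symmetric of order $d/\ell$. This class has excess $\ell d$. Block $j$ of $A^*b$ is $\sum_i\overline{A_{ij}\bar b_i}$, so $\ell^2$ products compute $A^*b$. Errors of size $\sigma\|v\|$ in the products change each block by at most $\sigma\sum_i\|b_i\|\le\sigma\sqrt\ell$. The two bounds become $\sqrt{2\sigma}+\ell\sigma$ and $(\ell+2)\sigma$.

In the three classes of [10], every finite family of matrices satisfies $\|\sum A_jA_j^*\|=\|\sum A_j^*A_j\|$. Our main technical result is that every sufficiently large class violates this balance strongly.

**Proposition 1 (Unbalanced families).** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $d\ge16$, $1\le\tau\le c_0\sqrt{\log d}/\log\log d$ and $\Lambda\ge\tau^2\log d$. Every class of excess at least $C_0\Lambda^{2/3}d^{4/3}$ contains matrices $A_1,\dots,A_n$ such that*
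$$
\Big\|\sum_jA_jA_j^*\Big\|=1,\qquad \Big\|\sum_jA_j^*A_j\Big\|\le\frac2{\tau^2},\qquad \sum_j\|A_j\|_F^2\le\frac d\Lambda, \tag{2}
$$
$$
\Big\|\sum_jg_jA_j\Big\|_F^2\le\frac{\|g\|^2}\Lambda\qquad\text{for all }g\in\mathbb R^n. \tag{3}
$$

The proof is in Section 3. For the rest of this section, $\mathcal L$ is a class of excess $m$, and
$$
d\ge16,\qquad C_1\frac{\log\log d}{\sqrt{\log d}}\le\sigma\le\frac1{10},\qquad m\ge d^{4/3}\log^4d, \tag{4}
$$
where $C_1$ is a sufficiently large absolute constant. Since (4) forces $\log d\ge100C_1^2$, we may assume that $d$ exceeds any given absolute constant. Set
$$\tau=12/\sigma,\qquad \Lambda=(m/C_0)^{3/2}/d^2 .$$
Then $\Lambda\ge c\log^6d$ and $\tau^2\le\log d$, and Proposition 1 applies. With its matrices, define
$$
\Gamma=\sum_jA_jA_j^*,\qquad G=\sum_jg_jA_j\in\mathcal L,
$$
where the $g_j$ are independent real standard Gaussians. Let $b$ be a unit vector with $\Gamma b=b$.

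We use the following bound of Bandeira, Boedihardjo and van Handel [1, Corollary 2.2 and Lemma 2.5].

**Fact 1.** *For $B_1,\dots,B_n\in\mathbb C^{d\times d}$, put $s_1^2=\|\sum B_jB_j^*\|$, $s_2^2=\|\sum B_j^*B_j\|$ and $s_3^2=\sup_{\|M\|_F\le1}\sum|\operatorname{tr}B_jM|^2$. Then*
$$\mathbb E\Big\|\sum_jg_jB_j\Big\|\le s_1+s_2+C\big(s_3\max\{s_1,s_2\}\big)^{1/2}(\log d)^{3/4}.$$

**Lemma 2.** *Fix an orthogonal projector $Q$, a unit vector $u$, and $0<\delta\le1$.*

1. *With probability at least $0.99$, $\|QG\|\le\|Q\Gamma Q\|^{1/2}+\sigma/4$.*
2. *$\mathbb P\big(\big|\|G^*u\|^2-u^*\Gamma u\big|>\delta\big)\le2e^{-c\delta^2\Lambda}$.*
3. *$\mathbb P(\|Gu\|>\sigma/2)\le e^{-\sigma^2\Lambda/16}$.*

*Proof.* Apply Fact 1 to $B_j=QA_j$. By (2), $s_1=\|Q\Gamma Q\|^{1/2}\le1$ and $s_2\le\sigma/8$. Applying (3) to the real and imaginary parts of the traces gives $s_3^2\le2/\Lambda$. The last term in Fact 1 is therefore $O((\log d)^{-3/4})$, which is at most $\sigma/16$. By (3), $\|QG\|$ is a $\Lambda^{-1/2}$-Lipschitz function of $g$. Gaussian concentration and $\sigma^2\Lambda\ge c\log^5d$ give part 1.

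As a real Gaussian vector, $G^*u$ has a covariance of trace $u^*\Gamma u\le1$ and norm at most $1/\Lambda$. Part 2 is Bernstein's inequality for its squared norm.

Finally, $\mathbb E\|Gu\|\le\sigma/8$ by (2). Gaussian concentration bounds the probability in part 3 by $\exp(-(3\sigma/8)^2\Lambda/2)$. $\square$

### 2.1 Inexact products

By Lemma 2, $G$ has norm close to one, but its product with any fixed vector is small. We can therefore use a resisting oracle, in the spirit of Nemirovski and Yudin [12], that answers zero.

**Theorem 1 (Lower bound for inexact products).** *Assume (4). For every algorithm that uses at most*
$$\exp\big(c\,\sigma^2m^{3/2}/d^2\big)$$
*$\sigma$-inexact products, there are a $\sigma$-aligned pair $(A,b)$ with $A\in\mathcal L$ and an admissible rule for answering queries such that, with probability at least $2/5$, the output satisfies*
$$\|b-Ax\|\ge\|b\|,\qquad\text{or equivalently}\qquad\|A(x-x^+)\|\ge\|Ax^+\|.$$

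*Proof.* Let $A=G/(1+\sigma/4)$. By Lemma 2, with probability at least $0.98$,
$$\|G\|\le1+\sigma/4\qquad\text{and}\qquad\|G^*b\|\ge1-\sigma/4 .$$
On this event $(A,b)$ is $\sigma$-aligned and $\|G\|\ge1/2$. Answer a query $v$ with $0$ if $\|Av\|\le\sigma\|A\|\|v\|$, and with $Av$ otherwise.

Fix the random seed of the algorithm and run it with all answers equal to zero. This produces queries $v_1,\dots,v_k$ and an output $x_0$ that do not depend on $G$. Suppose $k\le e^{\sigma^2\Lambda/32}$. By Lemma 2 and a union bound, with probability at least $0.99$ we have $\|Gv_i\|\le\sigma\|v_i\|/2$ for all $i$. When both events occur, the actual run receives only zeros and returns $x_0$.

Since $G$ and $-G$ have the same law, $\operatorname{Re}(b^*Ax_0)\le0$ with probability at least $1/2$. In that case $\|b-Ax_0\|\ge1$. All three events occur together with probability at least $0.47$. Averaging over the seed and then fixing $G$ gives the required pair.

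The two forms of the conclusion are equivalent because $b-Ax^+$ is orthogonal to $\mathrm{Range}(A)$. $\square$

**Remark 1.** Querying a $1/2$-net of the unit sphere takes at most $5^{2d}$ products. Any matrix $A'$ that matches all the answers to within $\sigma$ satisfies $\|A-A'\|\le4\sigma$. On an aligned pair, $x=A'^*b$ then has residual at most $\sqrt{2\sigma}+4\sigma<1$. For fixed $\sigma$ and $m$ proportional to $d^2$, the complexity is therefore $e^{\Theta(d)}$.

### 2.2 Exact products

We now make the products exact and allow the structure to hold only approximately, as it would after errors in measurement or assembly. Here finding a solution and finding the minimum-norm solution can have very different costs.

**Theorem 2 (Lower bound for exact products).** *Assume (4) and $m\ge C_2\sigma^{-2}d^{5/3}$, where $C_2$ is a sufficiently large absolute constant. For every algorithm that uses at most*
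$$c\,\sigma^2m^3/d^5$$
*exact products, there is a $\sigma$-regular pair $(A,b)$ with $A$ within distance $\sigma$ of $\mathcal L$ such that*
$$\|x-x^+\|>\tfrac45\|x^+\|$$
*with probability at least $9/10$. The matrix $A$ has rank at most $C\sigma^{-2}(d^2/m)^{3/2}$, and its nonzero singular values lie in $[\sigma/3,1]$.*

*Proof.* Let $Q$ be the spectral projector of $\Gamma$ for the eigenvalues that are at least $\sigma^2/4$. Then $Qb=b$. By (2), the rank $r$ of $Q$ satisfies
$$r\le\frac{4d}{\sigma^2\Lambda}=C\sigma^{-2}(d^2/m)^{3/2}.$$
Put $\delta=\sigma^2/8$ and $A=QG/\sqrt{1+\delta}$.

*Properties of the pair.* By Lemma 2, $\|(I-Q)G\|\le3\sigma/4$ with probability at least $0.99$. On this event $A$ is within distance $\sigma$ of $\mathcal L$.

Take a $1/4$-net of the unit sphere of $\mathrm{Range}(Q)$ with at most $9^{2r}$ points. The norm of a Hermitian matrix on this space is at most twice the largest absolute value of its quadratic form on the net. Lemma 2 gives
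$$
\mathbb P\big(\|Q(GG^*-\Gamma)Q\|>\delta\big)\le2\cdot81^re^{-c\sigma^4\Lambda}.
$$
The assumption on $m$ implies $\sigma^6\Lambda^2\ge(C_2/C_0)^3d$, and hence $\sigma^4\Lambda\ge(C_2/C_0)^3r/4$. So this probability is at most $0.01$. Outside that event,
$$\frac{Q\Gamma Q-\delta Q}{1+\delta}\preceq AA^*\preceq Q .$$
It follows that $\mathrm{Range}(A)=\mathrm{Range}(Q)$ and that the nonzero singular values lie in $[\sigma/3,1]$. Inverting on $\mathrm{Range}(Q)$ and using $\Gamma b=b$, we obtain
$$\|x^+\|^2=b^*(AA^*)^\dagger b\le\frac{1+\delta}{1-\delta}\le1+\sigma^2 .$$
Thus the pair is $\sigma$-regular.

*Information in $k$ products.* Fix the seed of the algorithm. In this step we do not condition on the preceding events. Each product reveals at most $2r$ real linear functionals of $g$, chosen as a function of the earlier answers. By induction on the queries, conditionally on all the answers we can write $g=g'+g''$. Here $g'$ is fixed, and $g''$ is standard Gaussian on a fixed subspace of codimension at most $2rk$.

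Let $L:\mathbb R^n\to\mathbb C^d\cong\mathbb R^{2d}$ be the map $g\mapsto G^*b$. Then
$$\|L\|_F^2=1,\qquad \|L\|^2\le1/\Lambda,\qquad Lg=\sqrt{1+\delta}\,A^*b .$$
Let $P$ project $\mathbb R^{2d}$ onto the orthogonal complement of $\sqrt{1+\delta}\,x-Lg'$. We have
$$(1+\delta)\|x-A^*b\|^2\ge\|PLg''\|^2 .$$
The right side has conditional mean at least $1-(2rk+1)/\Lambda$ and conditional variance at most $2/\Lambda$.

Suppose $k\le\sigma^2\Lambda^2/(400d)$, which is the bound in the statement. Then $2rk/\Lambda\le0.02$, so the mean is at least $0.95$. By Chebyshev's inequality, $\|PLg''\|^2\ge0.9$ with probability at least $0.99$. In that case $\|x-A^*b\|\ge0.94$.

With probability at least $0.97$, this holds and the pair has all the stated properties. Lemma 1 then gives $\|x-x^+\|\ge0.84>\frac45\|x^+\|$. Averaging over the seed and fixing $G$ completes the proof. $\square$

**Remark 2.** On these instances an exact solution of $Ax=b$ costs only $r$ products. Indeed, for a complex Gaussian $d\times r$ matrix $V$, the columns of $AV$ span $\mathrm{Range}(A)$ almost surely.

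Fix $\sigma$ and $\gamma>0$, and let $m\ge\gamma d^2$. Then $r=O(1)$, while Theorem 2 requires $\Omega(d)$ products for $x^+$. Any refinement of this solution to the minimum-norm one must therefore use $\Omega(d)$ further products. The order is optimal, because $d$ exact products reveal $A$.

## 3 Unbalanced families in large classes

We prove Proposition 1 by contradiction. If a class has no unbalanced family, transposition on it has an approximate linear representation. After a change of inner product, this gives an operator that is close to the identity on a large subspace, although its words of odd length have small traces. A trace inequality shows that such a subspace can have little more than half of the full dimension.

The first step uses a Hahn–Banach argument familiar from Grothendieck-type factorization theorems [15], together with the noncommutative Khintchine inequality [11]. The quantity $\|\sum S_n\otimes S_n\|^{1/2}$ used later is Pisier's operator Hilbert space norm [14].

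Put $p=2d$ and identify a complex matrix $A$ with the real $p\times d$ matrix $\begin{bmatrix}\operatorname{Re}A\\\operatorname{Im}A\end{bmatrix}$. Until the last paragraph of this section, all matrices are real and $\mathcal L\subseteq\mathbb R^{p\times d}$. For a finite family $(A_j)$, let $\nu=\max_{\|g\|=1}\|\sum g_jA_j\|_F^2$. Call $\mathcal L$ *balanced* if every finite family in $\mathcal L$ and every unit $b\in\mathbb R^p$ satisfy
$$
\sum_j\|A_j^Tb\|^2\le\tau^2\Big\|\sum_jA_j^TA_j\Big\|+\Lambda\nu+\frac\Lambda d\sum_j\|A_j\|_F^2. \tag{5}
$$

### 3.1 Representing the transpose

We need the following form of the Khintchine inequality; see [11, 16].

**Fact 2.** *For $n_1\times n_2$ matrices $\Phi_i$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\Big\|\sum_i\varepsilon_i\Phi_i\Big\|^2\le C\log(n_1+n_2)\max\Big\{\Big\|\sum_i\Phi_i\Phi_i^T\Big\|,\Big\|\sum_i\Phi_i^T\Phi_i\Big\|\Big\}.$$

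For a linear map $F$ from a Euclidean space into $\mathbb R^{d\times p}$, define
$$\lambda(F)=\sum_eF(e)F(e)^T,\qquad\mu(F)=\sum_eF(e)^TF(e),$$
where $e$ runs over an orthonormal basis.

**Lemma 3.** *Let $\mathcal L$ be balanced, and let $K=C\tau\sqrt{\log d}$ with $C$ sufficiently large. There are finitely many matrices $R_n,T_n\in\mathbb R^{d\times p}$, a matrix $U$ with $d$ rows and $\|U\|_F\le1$, and linear maps $F,W$ such that*
$$
A^T=\sum_nR_nAT_n+F(AU)+W(A)\qquad\text{for all }A\in\mathcal L, \tag{6}
$$
*and*
$$
\sum_nR_nR_n^T\preceq KI,\quad\sum_nT_n^TT_n\preceq KI,\quad\lambda(F)\preceq dK^2I,\quad\mu(F)\preceq dK^2I,\quad\mu(W)\preceq44\Lambda I. \tag{7}
$$

*Proof.* **Step 1: a single vector.** Fix a unit vector $b$. Associate with a family the positive semi-definite operator $\mathcal C=\sum_jA_j\langle A_j,\cdot\rangle$. Every positive semi-definite operator supported on $\mathcal L$ arises in this way. We have
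$$\Big\|\sum_jA_j^TA_j\Big\|=\max_\rho\sum_j\|A_j\rho^{1/2}\|_F^2,\qquad\nu=\max_{\mathcal B}\operatorname{tr}(\mathcal B\mathcal C),$$
where $\rho$ and $\mathcal B$ run over the densities on $\mathbb R^d$ and on $\mathbb R^{p\times d}$. For fixed $\rho$ and $\mathcal B$, all terms of (5) are linear in $\mathcal C$. The minimax theorem, applied with $\operatorname{tr}\mathcal C=1$, gives $\rho$ and $\mathcal B$ such that
$$\|A^Tb\|^2\le\tau^2\|A\rho^{1/2}\|_F^2+\Lambda\|\mathcal B^{1/2}(A)\|_F^2+\frac\Lambda d\|A\|_F^2\qquad(A\in\mathcal L).$$

Thus $\big(\tau A\rho^{1/2},\sqrt\Lambda\,\mathcal B^{1/2}(A),\sqrt{\Lambda/d}\,A\big)\mapsto A^Tb$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain. The second and third components each contribute a linear map of $A$ of Frobenius norm at most $\sqrt\Lambda$. For the third, this holds because a contraction into $\mathbb R^d$ has Frobenius norm at most $\sqrt d$.

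After rescaling, every $b\in\mathbb R^p$ therefore has a representation
$$
A^Tb=\tau\sum_nZ_nAt_n+V(A)\qquad(A\in\mathcal L) \tag{8}
$$
with $\sum Z_nZ_n^T\preceq I$, $\sum\|t_n\|^2=\|b\|^2$ and $\|V\|_F^2\le4\Lambda\|b\|^2$. The $t_n$ are the columns of $\|b\|\rho^{1/2}$.

**Step 2: averaging.** Fix densities $\alpha$ on $\mathbb R^p$ and $\omega$ on $\mathbb R^d$, both bounded below by $I/(4d)$. Apply (8) to $b=\alpha^{1/2}\varepsilon$, with $\varepsilon$ uniform on $\{\pm1\}^p$, so that $\mathbb E\|b\|^2=1$. Multiplying by $\omega^{1/2}$ and $\varepsilon^T$ and averaging gives
$$\omega^{1/2}A^T\alpha^{1/2}=\Xi(A)+\omega^{1/2}\,\mathbb E[V(A)\varepsilon^T],$$
where
$$\Xi(A)_{ji}=\sum_{k,l}\Xi_{jkli}A_{kl},\qquad\Xi_{jkli}=\tau\,\mathbb E\sum_n(\omega^{1/2}Z_n)_{jk}(t_n)_l\,\varepsilon_i .$$

Given an array $\Phi=(\Phi_{jkli})$, let $\Phi_i$ be the matrix with rows indexed by $(j,k)$ and columns by $l$. Since $\sum\|\omega^{1/2}Z_n\|_F^2\le1$, the Cauchy–Schwarz inequality and Fact 2 give
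$$
\langle\Xi,\Phi\rangle\le\tau\,\mathbb E\Big[\|b\|\,\Big\|\sum_i\varepsilon_i\Phi_i\Big\|\Big]\le K_0\max\big\{\|\Phi\|_{jk|li},\ \|\Phi\|_{jki|l}\big\},\qquad K_0=C\tau\sqrt{\log d}.
$$
The last two norms are the spectral norms of $\Phi$ with the indicated row and column indices.

By duality, $\Xi=\Xi'+\Xi''$, where $\Xi'$ has nuclear norm at most $K_0$ in the first arrangement and $\Xi''$ has nuclear norm at most $K_0$ in the second. Their singular value decompositions give
$$\Xi'(A)=\sum_nR_n'AT_n',\qquad\Xi''(A)=F'(AU),$$
with $\sum\|R_n'\|_F^2\le K_0$, $\sum\|T_n'\|_F^2\le K_0$, $\|F'\|_F\le K_0$ and $\|U\|_F\le1$. Hence (6) holds with
$$R_n=\omega^{-1/2}R_n',\quad T_n=T_n'\alpha^{-1/2},\quad F=\omega^{-1/2}F'(\cdot)\,\alpha^{-1/2},\quad W(A)=\mathbb E[V(A)\varepsilon^T]\,\alpha^{-1/2}.$$

The lower bounds on $\alpha$ and $\omega$ show that $\operatorname{tr}(\omega\lambda(F))$ and $\operatorname{tr}(\alpha\mu(F))$ are at most $4dK_0^2$. By Bessel's inequality,
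$$\operatorname{tr}(\alpha\mu(W))=\sum_i\|\mathbb E[\varepsilon_iV]\|_F^2\le\mathbb E\|V\|_F^2\le4\Lambda .$$
Define the *cost* of a representation (6) with $\|U\|_F\le1$ to be the pair
$$
P_1=\frac{\sum R_nR_n^T}{K_0}+\frac{\lambda(F)}{4dK_0^2},\qquad P_2=\frac{\sum T_n^TT_n}{K_0}+\frac{\mu(F)}{4dK_0^2}+\frac{\mu(W)}{4\Lambda}.
$$
We have found a representation with $\operatorname{tr}(\omega P_1)+\operatorname{tr}(\alpha P_2)\le5$.

**Step 3: removing the densities.** For arbitrary densities $\alpha_0,\omega_0$, apply Step 2 to $(\alpha_0+I/p)/2$ and $(\omega_0+I/d)/2$. This gives a representation with $\operatorname{tr}(\omega_0P_1)+\operatorname{tr}(\alpha_0P_2)\le10$.

Representations can be averaged with convex weights. To do so, concatenate their data $R_n,T_n,F,U$, each multiplied by the square root of its weight, and average the maps $W$. The resulting cost is at most the average cost in the semi-definite order, because $X\mapsto X^TX$ is operator convex.

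The pairs that dominate some cost therefore form a convex set. By the minimax theorem, some representation has $\|P_1\|+\|P_2\|\le11$. This gives (7) with $K=11K_0$. $\square$

### 3.2 A trace inequality

A *word* of length $j$ is a product of $j$ factors, each equal to $Y$ or $Y^T$. In the next lemma, the error terms do not involve the ambient dimension $N$. This is what allows us to treat an excess far below $d^2$.

**Lemma 4.** *Let $Y\in\mathbb R^{N\times N}$ and $\kappa\ge2$. Suppose that $\|Y\|\le\kappa$ and that every word of odd length $j$ has trace at most $\Delta\kappa^j$ in absolute value. Then every subspace $\mathcal M$, with orthogonal projector $P$, satisfies*
$$\dim\mathcal M\le\frac N2+\|(Y-I)P\|_F^2+\Delta\,e^{C\kappa\log\kappa}.$$

*Proof.* Put
$$\eta=\|(Y-I)P\|_F^2,\qquad S=(I+Y^TY)^{-1},\qquad M=Y^2-I,\qquad J=S^{1/2}(Y+Y^T)S^{1/2}.$$
We estimate $\operatorname{tr}J$ from both sides.

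*Lower estimate.* We have $I\pm J=S^{1/2}(Y\pm I)^T(Y\pm I)S^{1/2}$. Let $Q$ be the orthogonal projector onto $S^{-1/2}\mathcal M$, and set
$$\eta_-=\|(Y-I)S^{1/2}Q\|_F^2,\qquad\eta_+=\|(Y+I)S^{1/2}(I-Q)\|_F^2 .$$
Splitting the trace over $Q$ and $I-Q$ gives
$$\operatorname{tr}J=2\dim\mathcal M-N-\eta_-+\eta_+ .$$
Since $S^{1/2}Q=PS^{1/2}Q$ and $\|S\|\le1$, we have $\eta_-\le\eta$. Factoring $M$ as $(Y+I)(Y-I)$ in both orders gives $\|MS^{1/2}\|_F^2\le(\kappa+1)^2(\eta_-+\eta_+)$. Also $\|S^{-1/2}\|\le\kappa+1$. Therefore
$$
\operatorname{tr}J\ge2\dim\mathcal M-N-2\eta+(\kappa+1)^{-4}\|M\|_F^2. \tag{9}
$$

*An identity.* Direct multiplication gives $S^{-1}Y=Y+Y^T+Y^TM$ and $Y^TS^{-1}=Y+Y^T+M^TY$. Hence
$$SY+SY^T=Y-SY^TM,\qquad SY^T-YS=S(M^TY-Y^TM)S .$$
The first relation gives $\operatorname{tr}J=\operatorname{tr}Y-\operatorname{tr}(SY^TM)$. Add the two relations, multiply by $M$, and take the trace. The term $\operatorname{tr}((SY-YS)M)$ vanishes because $Y$ commutes with $M$. We obtain
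$$2\operatorname{tr}(SY^TM)=\operatorname{tr}(YM)-\operatorname{tr}(SY^TM^2)+\operatorname{tr}\big(S(M^TY-Y^TM)SM\big).$$
Thus $\operatorname{tr}J=\operatorname{tr}\phi(S)$, where
$$\phi(X)=Y-\tfrac12YM+\tfrac12XY^TM^2-\tfrac12X(M^TY-Y^TM)XM .$$
Every term that contains $X$ is quadratic in $M$. If $\|X-S\|\le\xi\le1$, it follows that
$$
|\operatorname{tr}\phi(S)-\operatorname{tr}\phi(X)|\le4\kappa\xi\|M\|_F^2. \tag{10}
$$

*Upper estimate.* Take $\xi=(\kappa+1)^{-5}/4$. With $\mathsf T_n$ the Chebyshev polynomial of degree $n$, define the polynomial $q$ by
$$1-(1+t)q(t)=\frac{\mathsf T_n(1-2t/\kappa^2)}{\mathsf T_n(1+2/\kappa^2)} .$$
The denominator is at least $\frac12(1+2/\kappa)^n$. So for some $n\le C\kappa\log\kappa$, we have $|q(t)-(1+t)^{-1}|\le\xi$ on $[0,\kappa^2]$. Set $X=q(Y^TY)$. The last term of (9) absorbs the error (10), and we obtain
$$2\dim\mathcal M-N-2\eta\le\operatorname{tr}\phi(X).$$

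The polynomial $u\mapsto q(\kappa^2u)$ is bounded by $2$ on $[0,1]$. Its coefficients in the basis $\mathsf T_i(2u-1)$ are therefore at most $4$ in absolute value. The absolute values of the monomial coefficients of $\mathsf T_i(2u-1)$ sum to $\mathsf T_i(3)\le6^i$. Writing $q(t)=\sum q_it^i$, we conclude that $\sum|q_i|\kappa^{2i}\le5\cdot6^n$.

Expanding $\phi(X)$ produces only words of odd length. The hypothesis now gives
$$|\operatorname{tr}\phi(X)|\le C\Delta\kappa^5\,36^n\le\Delta e^{C\kappa\log\kappa}. \qquad\square$$

### 3.3 Rescaling and the dimension bound

The bounds (7) do not control $A\mapsto\sum R_nAT_n$ in the Frobenius norm. We correct this with weights, using a standard interpolation argument.

**Lemma 5.** *Let $\Psi(H)=\sum_nL_nHM_n$, and let $D,D',E,E'$ be positive definite. Suppose that*
$$\sum L_nL_n^T\preceq KI,\quad\sum M_n^TM_n\preceq KI,\quad\sum L_n^TD'L_n\preceq2KD,\quad\sum M_nE'M_n^T\preceq2KE .$$
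*Then $\|D'^{1/4}\Psi(H)E'^{1/4}\|_F\le\sqrt2K\|D^{1/4}HE^{1/4}\|_F$.*

*Proof.* The first and last assumptions give
$$\|\Psi(H)E'^{1/2}\|_F^2\le K\sum_n\|HM_nE'^{1/2}\|_F^2\le2K^2\|HE^{1/2}\|_F^2 .$$
In the same way, the other two give $\|D'^{1/2}\Psi(H)\|_F^2\le2K^2\|D^{1/2}H\|_F^2$. Apply the three-lines theorem to the analytic family of maps
$$H\mapsto D'^{z/2}\,\Psi\big(D^{-z/2}HE^{-(1-z)/2}\big)\,E'^{(1-z)/2},\qquad0\le\operatorname{Re}z\le1,$$
and evaluate at $z=1/2$. $\square$

*Proof of Proposition 1.* Suppose that $\mathcal L$ is balanced, and take the representation from Lemma 3.

*Weights.* On pairs of positive semi-definite matrices of orders $p$ and $d$, define
$$\Theta(D_1,D_2)=\frac1{2K}\Big(\sum_nR_n^TD_2R_n,\ \sum_nT_nD_1T_n^T\Big).$$
By (7), $\Theta$ reduces the total trace by a factor of at least two. Hence the series $(D_1,D_2)=\sum_{i\ge0}\Theta^i(I,\,I+dUU^T)$ converges, and
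$$
D_1\succeq I,\qquad D_2\succeq I+dUU^T,\qquad\operatorname{tr}D_1+\operatorname{tr}D_2\le8d, \tag{11}
$$
$$
\sum_nR_n^TD_2R_n\preceq2KD_1,\qquad\sum_nT_nD_1T_n^T\preceq2KD_2. \tag{12}
$$

Let $h=(d/\Lambda)^{2/3}$, and let $\Pi$ be the spectral projector of $D_2$ for the eigenvalues that are at most $h$. Its corank is at most $8d/h$. Define
$$\mathcal M=\{D_1^{1/4}AD_2^{1/4}:\ A\in\mathcal L,\ A=A\Pi\}.$$
Then
$$\dim\mathcal M\ge\dim\mathcal L-16d^2/h. \tag{13}$$
Put $\tilde R_n=\Pi D_2^{1/4}R_nD_1^{-1/4}$ and $\tilde T_n=D_2^{-1/4}T_nD_1^{1/4}$. Define an operator on $\mathbb R^{p\times d}$ by
$$Y(B)=\sum_n\tilde T_n^TB^T\tilde R_n^T .$$

*Traces of odd words.* Apply Lemma 5, using (7) and (12), with $(L_n,M_n)$ equal in turn to $(R_n,T_n)$, $(R_n,R_n^T)$ and $(T_n^T,T_n)$. Inserting $\Pi$ cannot increase the resulting norms. With $\kappa=2K\ge2$, we obtain
$$
\|Y\|\le\kappa,\qquad\Big\|\sum_n\tilde R_n\otimes\tilde R_n\Big\|\le\kappa,\qquad\Big\|\sum_n\tilde T_n\otimes\tilde T_n\Big\|\le\kappa. \tag{14}
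$$

The adjoint of $Y$ is $B\mapsto\sum\tilde R_n^TB^T\tilde T_n^T$. A word of odd length $j$ in $Y$ and its adjoint therefore has the form
$$B\mapsto\sum_wL_wB^TM_w,\qquad w=(n_1,\dots,n_j).$$
Each of $L_w,M_w\in\mathbb R^{p\times d}$ is a product of $j$ factors, one for each index $n_i$. The factors come from the families $(\tilde R_n)$, $(\tilde T_n)$ and their transposes, in a pattern fixed by the word.

Consequently $\sum_wL_w\otimes L_w$ is a product of $j$ matrices that have norm at most $\kappa$ by (14). This gives
$$\sum_w\|L_w\|_F^2=\operatorname{vec}(I_p)^T\Big(\sum_wL_w\otimes L_w\Big)\operatorname{vec}(I_d)\le2d\kappa^j,$$
and the same holds for $M_w$. The trace of the map $B\mapsto LB^TM$ is $\langle L,M\rangle$. By the Cauchy–Schwarz inequality, $Y$ satisfies the hypothesis of Lemma 4 with $N=2d^2$ and $\Delta=2d$.

*Distance from the identity.* For $B\in\mathcal M$ we have $B=B\Pi$. Then (6) gives $(B-Y(B))^T=\tilde F(B)+\tilde W(B)$, where
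$$
\tilde F(B)=\Pi D_2^{1/4}F\big(D_1^{-1/4}B\,\Pi D_2^{-1/4}U\big)D_1^{1/4},\qquad
\tilde W(B)=\Pi D_2^{1/4}W\big(D_1^{-1/4}BD_2^{-1/4}\big)D_1^{1/4}.
$$
By (11), $\|\Pi D_2^{-1/4}U\|^2\le\|\Pi D_2^{1/2}\|/d\le\sqrt h/d$. For any $X$,
$$\|D_2^{1/4}XD_1^{1/4}\|_F^2=\langle D_2^{1/2}X,XD_1^{1/2}\rangle\le\tfrac12\big(\|D_2^{1/2}X\|_F^2+\|XD_1^{1/2}\|_F^2\big).$$
Together with (7) and (11), these inequalities give
$$\|\tilde F\|_F^2\le\frac{\sqrt h}{2d}\big(\operatorname{tr}(D_2\lambda(F))+\operatorname{tr}(D_1\mu(F))\big)\le4dK^2\sqrt h .$$
Since $D_1,D_2\succeq I$ and $\|\Pi D_2^{1/4}\|^2\le\sqrt h$, we also have
$$\|\tilde W\|_F^2\le\sqrt h\,\operatorname{tr}(D_1\mu(W))\le352\,d\Lambda\sqrt h .$$

*The dimension.* The assumption $\Lambda\ge\tau^2\log d$ gives $K^2\le C\Lambda$. Lemma 4 and (13) now yield
$$\dim\mathcal L\le d^2+\frac{16d^2}h+Cd\Lambda\sqrt h+2d\,e^{C\kappa\log\kappa}.$$
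By the choice of $h$, the second and third terms are $O(\Lambda^{2/3}d^{4/3})$. We have $\kappa\le Cc_0\log d/\log\log d$, so the last term is at most $2d^{4/3}$ when $c_0$ is small enough. For a suitable $C_0$, a balanced class therefore has excess less than $C_0\Lambda^{2/3}d^{4/3}$.

*Return to complex matrices.* A class as in the proposition must contain a family that violates (5). View its members as complex matrices again, and view $b$ as a vector in $\mathbb C^d$. The left side of (5) becomes $\sum\|\operatorname{Re}(A_j^*b)\|^2$, which is positive and at most $\|\sum A_jA_j^*\|$. Scale the family so that this norm equals one. Then
$$\tau^2\Big\|\operatorname{Re}\sum_jA_j^*A_j\Big\|+\Lambda\nu+\frac\Lambda d\sum_j\|A_j\|_F^2<1,$$
where the real part is taken entrywise. A positive semi-definite matrix $H$ satisfies $H\preceq H+\bar H=2\operatorname{Re}H$. Hence (2) and (3) follow. $\square$

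## 4 Conclusions

The classes covered by the MN refinement are nearly as large as a linear class can be, if a solver must work from products with $A$ and tolerate a fixed relative error in large dimension. An excess of $d^{4/3}\log^4d$ rules out polynomially many inexact products. An excess of $d^{5/3+\epsilon}$, for any fixed $\epsilon>0$, rules out a dimension-independent number of exact products on a fixed neighbourhood of the class.

Two questions remain. The first is whether the true threshold for the excess is $d^{1+o(1)}$, as Example 1 suggests. In our proof, the exponent $4/3$ comes from balancing the columns discarded in (13) against the rescaled errors, and not from the trace inequality. The second is how far the lower limit on $\sigma$ in (4) can be reduced. At present it requires $\log d$ to be at least of order $\sigma^{-2}$, so the results are asymptotic and do not apply to errors of the size of machine precision in practical dimensions.
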